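# Strong Convergence of the Hybrid Mann-type Algorithm for Symmetric Problems: A Sharp Test for Regularly Varying Weights

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The hybrid Mann-type algorithm of Thammasiri and Ungchittrakool follows an inertial Tseng step from $w_n$ to $z_n$ by the update $x_{n+1}=\gamma_nw_n+\beta_nz_n+\alpha_nUz_n$. We ask how the extra vector $z_n$ affects convergence in norm. We assume that $U$ is nonexpansive, that $\inf\alpha_n>0$ and $\gamma_n\ge1/2$, and that the inertial parameters are nondecreasing with supremum below $1/3$. For odd operators and a symmetric feasible set, the two-vector method ($\beta_n=0$) always converges strongly. The three-vector method can fail to do so, even for linear operators and monotonically convergent weights. Suppose that the inertia is constant and $\beta_n/\alpha_n=\nu\pm\varphi(\alpha_1+\dots+\alpha_n)$, where $\varphi\to0$, $\varphi'<0$ and $t\varphi''/\varphi'$ has a finite limit. We prove that strong convergence holds for all symmetric problems, or equivalently for all linear problems, if and only if $\int^\infty(t\varphi(t))^{-2}dt=\infty$. In this class the critical perturbation has size $\sqrt{(\log n)/n}$. The regularity assumption on $\varphi$ cannot be dropped.

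**Keywords:** Mann-type algorithm; Tseng's method; odd operator; strong convergence; variable weights

**MSC:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. The operator $F:H\to H$ is monotone and $L$-Lipschitz, and $\lambda\in(0,1/L)$. For a mapping $U:H\to H$, we look for a point of
$$\Omega=Fix(U)\cap VI(C,F),$$
where $VI(C,F)$ consists of all $x^*\in C$ with $\langle Fx^*,x-x^*\rangle\ge0$ for every $x\in C$.

For nonexpansive $U$ with a fixed point, Mann's iteration [12]
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nUx_n \tag{1.1}$$
converges weakly when $\sum\alpha_n(1-\alpha_n)=\infty$ [15]. Genel and Lindenstrauss [9] showed that it need not converge strongly, and Bauschke and Tung [7] recently gave further examples.

Symmetry restores strong convergence. Bruck [8] proved this for gradient flows of even convex functions. Baillon, Bruck and Reich [3] proved it for (1.1) with $U$ odd and constant $\alpha_n\in(0,1)$; see also [14]. For linear $U$, Bauschke and Gao [6] allowed variable weights, and Bartz, Bauschke and Gao [4] reached the full condition $\sum\alpha_n(1-\alpha_n)=\infty$. Thus, for one linear operator, varying the weights does no harm.

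For the variational inequality, Tseng [19] introduced the step
$$y=P_C(w-\lambda Fw),\qquad z=y-\lambda(Fy-Fw). \tag{1.2}$$
Thong and Hieu [18] combined (1.1), (1.2) and inertia, and placed $x_{n+1}$ on the segment from $w_n$ to $Uz_n$. Thammasiri and Ungchittrakool [17] enlarged this segment to a triangle:
$$\begin{cases}w_n=x_n+\mu_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda Fw_n),\\ z_n=y_n-\lambda(Fy_n-Fw_n),\\ x_{n+1}=\gamma_nw_n+\beta_nz_n+\alpha_nUz_n.\end{cases} \tag{1.3}$$
We shall use the following conditions on the parameters:
$$0\le\mu_n\le\mu_{n+1}\le\mu<\tfrac13,\quad \alpha_n\ge\alpha>0,\quad\beta_n\ge0,\quad\gamma_n\ge\tfrac12,\quad\alpha_n+\beta_n+\gamma_n=1. \tag{1.4}$$

**Theorem 1.1** ([17, Theorem 3.1]). *Assume (1.4) with $\mu<1/5$. If $U$ is quasi-nonexpansive, $I-U$ is demiclosed at zero and $\Omega\neq\emptyset$, then the sequence (1.3) converges weakly to a point of $\Omega$.*

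Weak convergence therefore does not distinguish the triangle from the segment. The triangle does, however, have a new parameter. The ratio $\beta_n/\alpha_n$ selects a segment issuing from $w_n$, and this segment may turn as $n$ grows. This suggests a question.

> Does the third vector preserve the strong convergence that symmetry provides? If not, how quickly must $\beta_n/\alpha_n$ settle?

We call a problem **symmetric** if $C=-C$, both $F$ and $U$ are odd, and $U$ is nonexpansive. Then $0\in\Omega$. A symmetric problem is **linear** if $C=H$ and $F,U$ are linear.

Theorem 3.2 gives three sufficient conditions for strong convergence on symmetric problems under (1.4). One of them covers the two-vector method. Theorem 3.4 constructs linear problems on which the three-vector method converges only weakly. For constant inertia and regularly varying ratios, the two results meet in an exact integral test (Theorem 3.5). We do not characterize arbitrary sequences of weights.

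The closest linear counterexamples known to us are the products of three orthogonal projections that diverge in norm, due to Paszkiewicz [13], Kopecká and Müller [10], and Kopecká and Paszkiewicz [11]. Those products must omit a projection for arbitrarily long stretches, since bounded gaps give norm convergence by Sakai's theorem [16]. In our examples both operators act at every step, and all three weights can converge monotonically to positive limits. In particular, the theorems of [4, 6] do not extend from one linear operator to two. We have not found this failure, or the integral test, in the literature.

## 2. Preliminaries

We write $\sigma=\lambda L\in(0,1)$, and $N_C$ denotes the normal cone operator of $C$. Standard facts on monotone operators can be found in [5].

**Lemma 2.1.** *Let $A$ be a monotone set-valued operator with $A(-y)=-Ay$ for all $y$. If $v\in Ay$ and $v'\in Ay'$, then $\langle v,y\rangle\ge0$ and*
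$$|\langle v,y'\rangle+\langle v',y\rangle|\le\langle v,y\rangle+\langle v',y'\rangle .$$
*If $A$ is linear, the right side can be replaced by $2\langle v,y\rangle^{1/2}\langle v',y'\rangle^{1/2}$.*

*Proof.* Apply monotonicity to $(y,v)$ paired with $(-y,-v)$, and then with $\pm(y',v')$. The last assertion is the Cauchy–Schwarz inequality for the positive semidefinite form $\langle Ay,y'\rangle+\langle Ay',y\rangle$. ∎

The next lemma is the source of the integral test.

**Lemma 2.2.** *Let $\delta:[0,\infty)\to[0,\infty)$ be nonincreasing with limit $0$, and let $\Delta(t)=\int_0^t\delta$. Suppose that $\int_0^\infty(1+\Delta)^{-2}=\infty$. For nonnegative $r\in L^2[0,\infty)$, put*
$$J(\tau)=\int_0^\infty\big(\delta(t)-\delta(t+\tau)\big)\,r(t+\tau)\,dt .$$
*Then $\liminf_{\tau\to\infty}J(\tau)=0$.*

*Proof.* Put $k_\tau(s)=\delta(s-\tau)-\delta(s)$ for $s\ge\tau$, and $k_\tau(s)=0$ otherwise. Then $J(\tau)=\int k_\tau r$. Define
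$$\Delta_j=1+\Delta(2^j),\qquad p_j=2^j/\Delta_j^2,\qquad m_j=2^{-j}\int_{2^j}^{2^{j+1}}k_\tau\,d\tau .$$
The hypothesis gives $\sum p_j=\infty$. The function $m_j$ vanishes below $2^j$. It satisfies $0\le m_j\le2^{-j}\Delta_j$, because the integral of $\delta$ over any interval of length at most $2^j$ is at most $\Delta(2^j)$.

We claim that
$$\int_{2^j}^\infty m_i\le4\cdot2^{i-j}\Delta_j\qquad(j\ge i). \tag{2.1}$$
Let $2^i\le\tau\le2^{i+1}$. Since $\int k_\tau=\Delta(\tau)\le2\Delta_i$, (2.1) holds for $j\in\{i,i+1\}$. For $j\ge i+2$ and $S=2^j$, it follows from
$$\int_S^\infty k_\tau=\int_{S-\tau}^S\delta\le\tau\,\delta(S/2)\le\frac{2\tau\Delta(S)}S .$$

By (2.1), $p_ip_j\int m_im_j\le4\cdot2^{i-j}p_i$ for $j\ge i$. Hence, for every finite set $E$ of indices,
$$\Big\|\sum_{j\in E}p_jm_j\Big\|_{L^2}^2\le16\sum_{j\in E}p_j .$$
Suppose that $J(\tau)\ge c>0$ for all $\tau\ge2^{j_0}$. Then $\int m_jr\ge c$ for $j\ge j_0$. For every finite set $E$ of such indices we obtain
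$$c\sum_{j\in E}p_j\le4\Big(\sum_{j\in E}p_j\Big)^{1/2}\|r\|_{L^2}.$$
This contradicts $\sum p_j=\infty$. ∎

The remaining two lemmas are used for the counterexample.

**Lemma 2.3.** *Let $\kappa>0$, and let $u(t),a(t)$ be families in $H$ with $\langle a(t),u(s)\rangle+\langle a(s),u(t)\rangle=0$ for all $s,t$. Then there is a linear $M:H\to H$ such that $M/\kappa$ is firmly nonexpansive and*
$$M\big(u(t)+a(t)/\kappa\big)=a(t)\quad\text{for all }t.$$
*Moreover, $Mp=\kappa p/2$ whenever $p$ is orthogonal to all $u(t)$ and $a(t)$.*

*Proof.* Every finite linear combination $(u,a)$ of the pairs $(u(t),a(t))$ satisfies $\langle u,a\rangle=0$. So $u+a/\kappa\mapsto u-a/\kappa$ is a well-defined linear isometry on a subspace of $H$. Extend it by continuity to the closure, and by zero on the orthogonal complement. This gives a linear $Q$ with $\|Q\|\le1$. Take $M=\kappa(I-Q)/2$. ∎

Curves of unit vectors with a translation-invariant Gram kernel also underlie the nonlinear examples in [7]. Here we need a curve driven by two fixed skew relations.

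**Lemma 2.4.** *Let $t_*\ge1$, and let $\hat\rho\in C^2[t_*,\infty)$ be bounded. Suppose that $\hat\rho'$ never vanishes and $t\hat\rho''/\hat\rho'$ is bounded. Then there are a $C^1$ curve $u(t)$ of unit vectors in $L^2(\mathbb R)$, vectors $a(t),b(t)\in L^2(\mathbb R)$ and a constant $K_0$ such that $u(t)\rightharpoonup0$ as $t\to\infty$ and, for all $s,t\ge t_*$,*
$$u'(t)=-\hat\rho(t)a(t)-b(t), \tag{2.2}$$
$$\langle a(t),u(s)\rangle+\langle a(s),u(t)\rangle=0=\langle b(t),u(s)\rangle+\langle b(s),u(t)\rangle, \tag{2.3}$$
$$\|a(t)\|+\|b(t)\|\le q(t):=K_0\Big(\frac1t+\frac1{t^2|\hat\rho'(t)|}\Big). \tag{2.4}$$

*Proof.* In this proof $x,y,z,w$ are real variables. Put $D(x)=\hat\rho(e^x)$. Then $D'\ne0$ and $|D''|\le K_1|D'|$ for some $K_1$. Extend $D$ to a $C^2$ function on $\mathbb R$ by keeping $D''/D'$ constant to the left of $\log t_*$.

**Claim 1.** *For a sufficiently large $\kappa$, the antisymmetric kernel*
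$$\Psi(x,y)=\kappa^2(x-y)e^{-\kappa|x-y|}\,\frac{e^{-x}-e^{-y}}{D(x)-D(y)},\qquad\Psi(x,x)=0,$$
*satisfies $\|\Psi(x,\cdot)\|_{W^{2,2}(\mathbb R)}\le K_2e^{-x}/|D'(x)|$, with $K_2$ independent of $x$.*

Fix $x$ and set
$$N(z)=\int_0^1\frac{D'(x+\theta z)}{D'(x)}\,d\theta,\qquad f(z)=\frac{1-e^{-z}}{N(z)} .$$
Then
$$\Psi(x,x+z)=\kappa^2\frac{e^{-x}}{D'(x)}\,e^{-\kappa|z|}f(z).$$
The bound on $D''/D'$ gives $e^{-K_1|z|}\le N\le e^{K_1|z|}$ and $|N'|\le K_1e^{K_1|z|}$. For $z\neq0$ we have $zN''=D''(x+z)/D'(x)-2N'$, so $|zN''|\le3K_1e^{K_1|z|}$.

In $f''$, the term $N''$ occurs only multiplied by $1-e^{-z}$, and $|1-e^{-z}|\le|z|e^{|z|}$. Therefore
$$|f|+|f'|+|f''|\le K_3e^{K_3|z|}\qquad(z\ne0),$$
where $K_3$ depends only on $K_1$. Take $\kappa=K_3+1$. Since $f\in C^1$ and $f(0)=0$, the function $e^{-\kappa|z|}f(z)$ is $C^1$. It and its first two derivatives are $O(e^{-|z|})$, uniformly in $x$. This proves the claim.

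**Claim 2.** *The required vectors exist.*

For $x=\log t$, define
$$u(t)(w)=2\kappa^{3/2}(x-w)_+e^{-\kappa(x-w)} .$$
These are translates of one function in $W^{1,2}(\mathbb R)$. So $u$ is $C^1$ and $u(t)\rightharpoonup0$. With $y=\log s$, direct integration gives
$$\langle u(t),u(s)\rangle=G(x-y),\qquad G(z)=(1+\kappa|z|)e^{-\kappa|z|}.$$
In particular, $\|u(t)\|=1$ and $\|u'(t)\|=\kappa/t$.

For $h\in W^{2,2}(\mathbb R)$, two integrations by parts give
$$\int_{-\infty}^y(y-w)e^{-\kappa(y-w)}\big((\partial+\kappa)^2h\big)(w)\,dw=h(y).$$
Thus $a(t)=(2\kappa^{3/2})^{-1}(\partial+\kappa)^2\Psi(x,\cdot)$ satisfies $\langle a(t),u(s)\rangle=\Psi(x,y)$. This gives the first half of (2.3).

Define $b(t)$ by (2.2). Since $G'(z)=-\kappa^2ze^{-\kappa|z|}$, we have
$$\langle b(t),u(s)\rangle+\langle b(s),u(t)\rangle=-G'(x-y)(e^{-x}-e^{-y})-\big(D(x)-D(y)\big)\Psi(x,y)=0 .$$
Finally, (2.4) follows from Claim 1, the boundedness of $\hat\rho$, and the identity $e^{-x}/D'(x)=1/(t^2\hat\rho'(t))$. ∎

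## 3. Main Results

In this section (1.4) is in force and the problem is symmetric. The letter $K$ denotes constants that depend only on $\alpha,\mu,\sigma$ and may change from line to line.

We first write (1.3) as a differential equation. Put
$$h_n=x_n-x_{n-1},\qquad v_n=w_n-z_n,\qquad g_n=z_n-Uz_n,\qquad\rho_n=1+\beta_n/\alpha_n .$$
The operators $A=\lambda(F+N_C)$ and $B=I-U$ are odd and monotone. We have $g_n=Bz_n$, and
$$v_n=(w_n-\lambda Fw_n-y_n)+\lambda Fy_n\in Ay_n .$$
Also $1\le\rho_n\le1/(2\alpha)$, and
$$h_{n+1}-\mu_nh_n=x_{n+1}-w_n=-\alpha_n(\rho_nv_n+g_n). \tag{3.1}$$

We remove the inertia by a change of variables of the kind used in [2]. Let
$$c_n=\sum_{k\ge n}\mu_n\cdots\mu_k\in[0,\tfrac12],\qquad\xi_n=x_n+c_nh_n,\qquad\theta_n=(1+c_{n+1})\alpha_n\in[\alpha,1].$$
Since $c_n=\mu_n(1+c_{n+1})$, (3.1) gives $\xi_{n+1}=\xi_n-\theta_n(\rho_nv_n+g_n)$.

Put $t_1=0$ and $t_{n+1}=t_n+\theta_n$. Let $\xi(t)$ be the piecewise affine curve with $\xi(t_n)=\xi_n$. On $[t_n,t_{n+1})$, let $\rho,v,g,x,w,y,z$ take their $n$th values, and set
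$$r=\|h_n\|+\|h_{n+1}\|+\|w_n-y_n\|,\qquad e=\langle v,y\rangle+\langle g,z\rangle+r^2 .$$
All three terms of $e$ are nonnegative by Lemma 2.1. Almost everywhere,
$$\xi'=-\rho v-g. \tag{3.2}$$

**Lemma 3.1.** *Run (1.3) for $n\ge m$ from arbitrary $x_{m-1},x_m$, and put $X=\|x_{m-1}\|+\|x_m\|$. Then, on $[t_m,\infty)$:*

1. *each of $v$, $g$, $\xi'$, $\xi-x$, $\xi-w$, $\xi-y$, $\xi-z$ has norm at most $Kr$;*
2. *$\|x\|+\|\xi\|\le KX$, $\ \int_{t_m}^\infty e\le KX^2$, and $|(\|\xi\|^2)'|\le Ke$.*

*In particular, $r(t)\to0$ and $\lim\|x_n\|$ exists. If $\xi(t)$ converges strongly, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* We have $\|z_n-y_n\|\le\sigma\|w_n-y_n\|$, so $\|v_n\|\le2\|w_n-y_n\|$. Then (3.1) bounds $g_n$, and assertion 1 follows from the definitions.

For assertion 2 we use the energy argument of [1, 17, 18]. Since $\langle v_n,y_n\rangle\ge0$,
$$\|z_n\|^2=\|w_n\|^2+\|z_n-y_n\|^2-\|w_n-y_n\|^2-2\langle v_n,y_n\rangle\le\|w_n\|^2-(1-\sigma^2)\|w_n-y_n\|^2. \tag{3.3}$$
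Write $x_{n+1}=\gamma_nw_n+(1-\gamma_n)\tilde z_n$, where $\tilde z_n$ is a convex combination of $z_n$ and $Uz_n$. Then $\|\tilde z_n\|\le\|z_n\|$. As $\gamma_n/(1-\gamma_n)\ge1$ and $1-\gamma_n\ge\alpha$, we get
$$\|x_{n+1}\|^2\le\|w_n\|^2-\alpha(1-\sigma^2)\|w_n-y_n\|^2-\|x_{n+1}-w_n\|^2 .$$
Moreover,
$$\|w_n\|^2=(1+\mu_n)\|x_n\|^2-\mu_n\|x_{n-1}\|^2+\mu_n(1+\mu_n)\|h_n\|^2,$$
$$\|x_{n+1}-w_n\|^2\ge(1-\mu_n)\|h_{n+1}\|^2-\mu_n(1-\mu_n)\|h_n\|^2 .$$
So $\Lambda_n=\|x_n\|^2-\mu_n\|x_{n-1}\|^2+2\mu_n\|h_n\|^2$ satisfies
$$\Lambda_{n+1}\le\Lambda_n-(1-3\mu)\|h_{n+1}\|^2-\alpha(1-\sigma^2)\|w_n-y_n\|^2 .$$
Since $\|x_{n-1}\|^2\le2\|x_n\|^2+2\|h_n\|^2$, we also have $\Lambda_n\ge\|x_n\|^2/3$. This proves $\|x\|+\|\xi\|\le KX$ and $\int r^2\le KX^2$.

By (3.2) and assertion 1,
$$\Big|\tfrac12(\|\xi\|^2)'+\rho\langle v,y\rangle+\langle g,z\rangle\Big|\le Kr^2 .$$
This gives the bound on $(\|\xi\|^2)'$. Integrating it gives the bound on $\int e$.

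The function $r$ tends to zero because it is square integrable and constant on intervals of length at least $\alpha$. Hence $\lim\|x_n\|=\lim\|\xi(t)\|$ exists. Finally, if $\xi(t)\to x^*$, then $x_n,w_n,y_n,z_n\to x^*$ and $g_n\to0$. By continuity, $x^*=P_C(x^*-\lambda Fx^*)$ and $Ux^*=x^*$. ∎

**Theorem 3.2.** *Let the problem be symmetric and assume (1.4). Suppose that one of the following holds.*

**(a)** *We have $\beta_n/\alpha_n=\nu_n+\eta_n$, where $\sum\eta_n^2<\infty$, the tail variations $V_n=\sum_{k\ge n}|\nu_{k+1}-\nu_k|$ are finite, and*
$$\sum_{n=1}^\infty\frac1{(1+V_1+\dots+V_n)^2}=\infty .$$

**(b)** *There are integers $n_k\to\infty$ such that $\beta_n/\alpha_n$ is constant on each block $n_k\le n\le n_k^4$. The constant may depend on $k$.*

**(c)** *Both $F$ and $I-U$ are gradients of differentiable functions.*

*Then, for all $x_0,x_1\in H$, the sequence (1.3) converges strongly to a point of $\Omega$.*

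*Proof.* Apply Lemma 3.1 with $m=1$. Write
$$d(t,\tau)=\|\xi(t+\tau)-\xi(t)\|^2,\qquad\varepsilon(T)=\int_T^\infty e .$$
Then $\varepsilon(T)\to0$. Claim 1 extends the classical argument for odd operators [3, 14] to variable $\rho$.

**Claim 1.** *For $0\le T\le T'$ and $\tau\ge0$,*
$$d(T,\tau)\le d(T',\tau)+K\varepsilon(T)+KX\int_0^{T'}|\rho(t+\tau)-\rho(t)|\,r(t+\tau)\,dt. \tag{3.4}$$

Put $s=t+\tau$. By (3.2),
$$\begin{aligned}\frac d{dt}\langle\xi(t),\xi(s)\rangle={}&-\rho(t)\big[\langle v(t),\xi(s)\rangle+\langle v(s),\xi(t)\rangle\big]\\&-\big[\langle g(t),\xi(s)\rangle+\langle g(s),\xi(t)\rangle\big]\\&-\big(\rho(s)-\rho(t)\big)\langle v(s),\xi(t)\rangle .\end{aligned}$$
Replace $\xi$ by $y$ in the first bracket and by $z$ in the second. The error is at most $Kr(t)r(s)$. By Lemma 2.1, both brackets are therefore at most $K(e(t)+e(s))$ in absolute value. The last term is at most $KX|\rho(s)-\rho(t)|r(s)$ in absolute value. Together with $|(\|\xi\|^2)'|\le Ke$, this bounds $|\partial_td(t,\tau)|$. Integration over $[T,T']$ gives (3.4).

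**Claim 2.** *Under (a) or (b), there are $\tau_k\to\infty$ such that*
$$\limsup_{k\to\infty}d(T,\tau_k)\le K\varepsilon(T)\quad\text{for every }T\ge0. \tag{3.5}$$

Assume (a). On $[t_n,t_{n+1})$, put $\delta(t)=V_n$ and $\eta(t)=\eta_n$. On this interval $\Delta(t)\le V_1+\dots+V_n$, so Lemma 2.2 applies. Also,
$$|\rho(t+\tau)-\rho(t)|\le\delta(t)-\delta(t+\tau)+|\eta(t)|+|\eta(t+\tau)| .$$
Since $\xi'\in L^2$, we have $d(T',\tau)\to0$ as $T'\to\infty$. Hence (3.4) gives
$$d(T,\tau)\le K\varepsilon(T)+KX\big(J(\tau)+2\|\eta\|_{L^2}\,\varepsilon(\tau)^{1/2}\big).$$
By Lemma 2.2, we can choose $\tau_k\to\infty$ with $J(\tau_k)\to0$. This proves (3.5).

Assume (b), and put $S=n_k$ with $k$ large. Since $\alpha(n-1)\le t_n\le n-1$, the function $\rho$ is constant on $[S,\alpha S^4)$. Among the $S$ numbers $S,2S,\dots,S^2$, choose $\tau=\tau_k$ with
$$\int_\tau^{\tau+S}r^2\le\varepsilon(S)/S .$$
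The interval $[S,\alpha S^4)$ contains at least $\alpha S^4/(2\tau)$ non-overlapping intervals of length $\tau$. On one of them, say $[T',T'+\tau]$, the integral of $r^2$ is at most $2\tau\varepsilon(S)/(\alpha S^4)$. By the Cauchy–Schwarz inequality,
$$d(T',\tau)\le K\tau^2\varepsilon(S)/S^4\le K\varepsilon(S).$$
The integrand in (3.4) vanishes on $[S,T']$. Its integral over $[0,S]$ is at most
$$K\sqrt S\,\big(\varepsilon(S)/S\big)^{1/2}=K\varepsilon(S)^{1/2}.$$
Letting $k\to\infty$ in (3.4) proves (3.5).

**Claim 3.** *Under (a) or (b), $\xi(t)$ converges strongly.*

For fixed $T_1,T_2$, we have $\xi(T_1+\tau_k)-\xi(T_2+\tau_k)\to0$, because $\xi'\in L^2$. The triangle inequality and (3.5) give
$$\|\xi(T_1)-\xi(T_2)\|\le K\big(\varepsilon(T_1)^{1/2}+\varepsilon(T_2)^{1/2}\big). \tag{3.6}$$
So $\xi$ is Cauchy at infinity.

**Claim 4.** *Under (c), $\xi(t)$ converges strongly.*

We adapt Bruck's argument [8]. Now $A=\partial f$ for an even convex function $f$ with $f\ge f(0)=0$. If $v\in Ay$ and $v'\in Ay'$, the subgradient inequality gives
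$$-\langle v,y+y'\rangle\le f(-y')-f(y)\le f(y')\le\langle v',y'\rangle .$$
The same holds for $B$. Replacing $\xi$ by $y$ or $z$ as in Claim 1, we obtain, for fixed $s$,
$$\frac d{dt}\langle\xi(t),\xi(s)\rangle\le K\big(e(t)+e(s)\big).$$
Integrate over $[T,s]$ and use $|(\|\xi\|^2)'|\le Ke$. This gives
$$\|\xi(s)-\xi(T)\|^2\le K\varepsilon(T)+Ks\,e(s).$$
Since $e$ is integrable, $s\,e(s)\to0$ along some sequence $s\to\infty$. Thus (3.6) holds again.

In all three cases, Lemma 3.1 completes the proof. ∎

**Corollary 3.3.** *Let the problem be symmetric and assume (1.4). If $\sum(\beta_n/\alpha_n-\nu)^2<\infty$ for some $\nu$, then (1.3) converges strongly. In particular, the two-vector algorithm of Thong and Hieu [18] converges strongly for all admissible $\{\alpha_n\}$ and $\{\mu_n\}$.*

*Proof.* Take $\nu_n\equiv\nu$ in Theorem 3.2(a). The two-vector algorithm is the case $\beta_n\equiv0$. ∎

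We now show that the third vector can destroy strong convergence. Put $s_n=\alpha_1+\dots+\alpha_n$.

**Theorem 3.4.** *Assume (1.4) with $\mu_n\equiv\mu$. Let $s_*\ge1$, and let $\psi\in C^2[s_*,\infty)$ be bounded, with $\psi'$ nowhere zero and $t\psi''/\psi'$ bounded. Suppose that*
$$\int_{s_*}^\infty\frac{dt}{t^4\psi'(t)^2}<\infty\qquad\text{and}\qquad\sum_{n:\ s_n\ge s_*}\Big(\frac{\beta_n}{\alpha_n}-\psi(s_n)\Big)^2<\infty .$$
*Then, for all $L>0$ and $\lambda\in(0,1/L)$, there is a linear problem on $H=L^2(\mathbb R)$ with the following properties.*

1. *The operators $F/L$ and $U$ are firmly nonexpansive, and $\Omega=\{0\}$.*
2. *For all $(x_0,x_1)$ outside a proper closed subspace of $H\times H$, the sequence (1.3) satisfies $x_n\rightharpoonup0$ and $\lim\|x_n\|>0$.*

*Proof.* Here $t_{n+1}=s_n/(1-\mu)$. Put $t_*=s_*/(1-\mu)$ and $\hat\rho(t)=1+\psi((1-\mu)t)$. Since $\psi$ is bounded and monotone, its oscillations on the intervals $[s_{n-1},s_n]$ are summable. Hence
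$$\eta:=\rho-\hat\rho\in L^2[t_*,\infty).$$

Let $u,a,b,q$ be given by Lemma 2.4. The integral hypothesis gives $q\in L^2[t_*,\infty)$. Apply Lemma 2.3 to $(u,a)$ with $\kappa=\sigma$, and to $(u,b)$ with $\kappa=1$. We obtain linear operators $A$ and $B$ such that
$$A\big(u(t)+a(t)/\sigma\big)=a(t),\qquad B\big(u(t)+b(t)\big)=b(t). \tag{3.7}$$
Set $C=H$, $F=A/\lambda$ and $U=I-B$. Then $F/L$ and $U$ are firmly nonexpansive. We split the rest of the proof into three claims.

**Claim 1.** *$\Omega=\{0\}$, and every sequence (1.3) converges weakly to $0$.*

Let $p\in\Omega$, so that $Ap=Bp=0$. By the linear case of Lemma 2.1, $p$ is orthogonal to the ranges of $A$ and $B$. In particular, it is orthogonal to all $a(t)$ and $b(t)$. By (2.2), $\langle p,u(t)\rangle$ is constant. This constant is zero, because $u(t)\rightharpoonup0$. Lemma 2.3 now gives $Bp=p/2$, so $p=0$.

By Lemma 3.1, $\{x_n\}$ is bounded, $Ax_n\to0$ and $Bx_n\to0$. Bounded linear operators are weakly continuous. So every weak cluster point of $\{x_n\}$ lies in $\Omega$.

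**Claim 2.** *There is an index $m$ such that every run started at index $m$, with $x_{m-1}$ and $x_m$ within $1/8$ of $u(t_m)$, satisfies $\lim\|x_n\|\ge1/2$.*

Consider a run started at an index $m$ with $t_m\ge t_*$. By (2.3), $\langle a,u+a/\sigma\rangle=\|a\|^2/\sigma$. Hence (3.7) and Lemma 2.1 give
$$|\langle v,u+a/\sigma\rangle+\langle a,y\rangle|\le Kq\sqrt e .$$
Since $\|v\|+\|\xi-y\|\le Kr\le K\sqrt e$, it follows that
$$|\langle v,u\rangle+\langle a,\xi\rangle|\le Kq\sqrt e .$$
In the same way, $|\langle g,u\rangle+\langle b,\xi\rangle|\le Kq\sqrt e$.

By (2.2) and (3.2),
$$\frac d{dt}\langle\xi,u\rangle=-\rho\big(\langle v,u\rangle+\langle a,\xi\rangle\big)-\big(\langle g,u\rangle+\langle b,\xi\rangle\big)+\eta\langle a,\xi\rangle .$$
The Cauchy–Schwarz inequality and Lemma 3.1 now yield, for all $t\ge t_m$,
$$|\langle\xi(t),u(t)\rangle-\langle\xi_m,u(t_m)\rangle|\le KX\big(1+\|\eta\|_{L^2}\big)\|q\|_{L^2[t_m,\infty)} .$$
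Fix $m$ so large that the right side is at most $1/4$ whenever $X\le4$.

For the stated initial points, $X\le4$ and $\|\xi_m-u(t_m)\|\le1/4$. So $\langle\xi(t),u(t)\rangle\ge1/2$ for all $t\ge t_m$. Since $\|u(t)\|=1$, the claim follows.

**Claim 3.** *Some run started at index $1$ satisfies $\lim\|x_n\|\ge1/2$.*

We have $z_n=Tw_n$ and $x_{n+1}=S_nw_n$, where
$$T=I-A+A^2,\qquad S_n=\gamma_nI+\beta_nT+\alpha_nUT .$$
By (3.3), $\|Tp\|^2\le\|p\|^2-(1-\sigma^2)\|Ap\|^2$ for every $p$.

Let $p\ne0$. If $Ap\ne0$, then $\|Tp\|<\|p\|$, and
$$\langle S_np,p\rangle\ge\gamma_n\|p\|^2-(1-\gamma_n)\|Tp\|\,\|p\|>0 .$$
If $Ap=0$, then $Tp=p$, and $\langle S_np,p\rangle\ge\gamma_n\|p\|^2>0$ because $U$ is monotone. Thus $S_n^*$ is injective, and $S_n$ has dense range.

Suppose that $\mu>0$. Then each bounded linear map
$$(x_{n-1},x_n)\mapsto\big(x_n,\ S_n((1+\mu)x_n-\mu x_{n-1})\big)$$
has dense range in $H\times H$, and so does a finite composition of such maps. We can therefore choose $x_0,x_1$ so that Claim 2 applies.

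If $\mu=0$, choose $x_1$ so that $x_m=S_{m-1}\cdots S_1x_1$ is within $1/8$ of $u(t_m)$. The later iterates do not depend on $x_{m-1}$, so Claim 2 applies with $x_{m-1}$ replaced by $x_m$. This proves the claim.

Finally, the linear maps $(x_0,x_1)\mapsto x_n$ are uniformly bounded by Lemma 3.1. So the initial pairs for which $x_n\to0$ form a closed subspace, which is proper by Claim 3. Outside this subspace, $\lim\|x_n\|$ exists and is positive. ∎

**Theorem 3.5.** *Assume (1.4) with $\mu_n\equiv\mu$, and fix $L>0$ and $\lambda\in(0,1/L)$. Let $\varphi$ be a $C^2$ function on a half-line such that $\varphi'<0$, $\varphi(t)\to0$, and $t\varphi''(t)/\varphi'(t)$ has a finite limit. Suppose that, for all large $n$ and with a fixed choice of sign,*
$$\frac{\beta_n}{\alpha_n}=\nu\pm\varphi(s_n)+\eta_n,\qquad\text{where }\sum\eta_n^2<\infty .$$
*Then the following are equivalent.*

1. *The sequence (1.3) converges strongly for every symmetric problem on every real Hilbert space, from all starting points.*
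2. *The same holds for every linear problem.*
3. *$\displaystyle\int^\infty\frac{dt}{(t\varphi(t))^2}=\infty$.*

*Proof.* Clearly 1 implies 2. It remains to show that 3 implies 1, and that 2 fails when 3 fails.

Write $\lim t\varphi''/\varphi'=-1-\omega$. Integration gives $|\varphi'(t)|=t^{-1-\omega+o(1)}$.

*Case $\omega>1/2$.* Then $\varphi(t)=O(t^{-1/2-\epsilon})$ for some $\epsilon>0$, so 3 holds. Since $s_n\ge\alpha n$, the sequence $\varphi(s_n)$ is square summable. Corollary 3.3 gives 1.

*Case $\omega<1/2$.* For some $\epsilon\in(0,1/2)$ and all large $t$, we have $|\varphi'(t)|\ge t^{-3/2+\epsilon}$. Hence $\varphi(t)\ge t^{-1/2+\epsilon}$ for large $t$, and 3 fails. Theorem 3.4 applies with $\psi=\nu\pm\varphi$, so 2 fails.

*Case $\omega=1/2$.* Fix a large $s_*$ and put $\Phi(t)=\int_{s_*}^t\varphi$. L'Hôpital's rule gives
$$\varphi(t)\sim2t|\varphi'(t)|,\qquad\Phi(t)\sim2t\varphi(t).$$
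If 3 fails, the first relation shows that Theorem 3.4 applies, so 2 fails.

If 3 holds, the second relation and the monotonicity of $\Phi$ give $\sum_n(1+\Phi(n))^{-2}=\infty$. Take $\nu_n=\nu\pm\varphi(s_n)$ for large $n$. Then $V_n=\varphi(s_n)\le\varphi(\alpha n)$ for large $n$, and so
$$V_1+\dots+V_n=O(1+\Phi(n)).$$
Theorem 3.2(a) gives 1. ∎

## 4. Examples

Weak and strong convergence coincide in finite dimensions, so we illustrate the results with explicit weights instead of computations. In each example $\mu_n\equiv\mu\in[0,1/3)$ and $\gamma_n=1-\alpha_n-\beta_n$.

**Example 4.1 (the threshold).** Let $\alpha_n=1/4$, $\beta\in[0,1/4)$, $c>0$ and $d\in\mathbb R$. Choose $\beta_n\in[0,1/4]$ with
$$\beta_n=\beta+\frac{(\log n)^d}{n^c}\qquad\text{for all large }n.$$
Apply Theorem 3.5 with $\varphi(t)=4(\log4t)^d(4t)^{-c}$. Strong convergence holds for all symmetric problems, or for all linear problems, exactly when
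$$c>\tfrac12,\qquad\text{or}\qquad c=\tfrac12\ \text{ and }\ d\le\tfrac12 .$$
Thus the perturbation $\sqrt{(\log n)/n}$ is harmless, although it is not square summable. The perturbation $(\log n)/\sqrt n$ is not harmless. This remains so when $\beta=0$, where the triangle method approaches the segment method.

**Example 4.2 (two linear operators).** Take $\mu=0$, $\alpha_n=1/4$ and $\beta_n=(1+n^{-1/3})/8$. Let $T$ and $U$ be as in the proof of Theorem 3.4, and put $T_1=T$ and $T_2=UT$. These are linear nonexpansive operators whose only common fixed point is $0$. For an open dense set of starting points, the iteration
$$x_{n+1}=\gamma_nx_n+\beta_nT_1x_n+\alpha_nT_2x_n$$
converges weakly but not strongly. If the weights are replaced by their limits $(5/8,1/8,1/4)$, it converges strongly from every starting point, by Corollary 3.3.

**Example 4.3 (only the ratio matters).** Let $\{\alpha_n\}$ be any sequence in $[\alpha,1/3]$, and let $\beta_n=\alpha_n/2$. The weights need not converge. Nevertheless, Corollary 3.3 gives strong convergence for every symmetric problem.

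**Example 4.4 (regularity is needed).** Let $\alpha_n=1/4$ and $\epsilon_n=n^{-1/3}/4$. By Theorem 3.5, the choice $\beta_n=\epsilon_n$ fails for some linear problem.

Now put $n_1=1$ and $n_{k+1}=n_k^4+1$, and let $\beta_n=\epsilon_{n_k}$ for $n_k\le n<n_{k+1}$. This sequence is nonincreasing and tends to zero. It satisfies $\beta_n\ge\epsilon_n$, so $\sum(n\beta_n)^{-2}<\infty$. Yet Theorem 3.2(b) gives strong convergence for every symmetric problem. Hence Theorem 3.5 does not extend to arbitrary monotone ratios.

## 5. Conclusions

For symmetric problems under (1.4), the two-vector algorithm always converges strongly. So does the three-vector algorithm when $F$ and $I-U$ are gradients. Without the gradient assumption, the third vector can destroy strong convergence, even for linear operators.

Our main result (Theorem 3.5) concerns constant inertia and ratios of the form
$$\beta_n/\alpha_n=\nu\pm\varphi(\alpha_1+\dots+\alpha_n)$$
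up to a square summable error, where $\varphi\to0$, $\varphi'<0$ and $t\varphi''/\varphi'$ has a finite limit. For these ratios, strong convergence holds for all symmetric problems if and only if
$$\int^\infty\frac{dt}{(t\varphi(t))^2}=\infty .$$
When the integral is finite, a linear counterexample exists. A criterion for arbitrary ratios remains open. Example 4.4 shows that such a criterion cannot simply require the ratio to converge fast enough.
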